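# ON THE SUPERLINEAR CONVERGENCE OF QUASI-NEWTON METHODS WITH BOUNDED MULTIPLIERS FOR DEGENERATE EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs, Tolle and Wang characterized the Q-superlinear convergence of quasi-Newton methods for equality constrained problems by a projected Dennis–Moré condition. We keep their hypothesis that the Hessian approximations are bounded and uniformly positive definite on the null space of the constraint Jacobian. We then prove the characterization for every twice continuously differentiable problem, provided that the multiplier estimates are bounded, the steps tend to zero, and the iterates have an accumulation point. The projection is taken at that point and the Hessian at the current multiplier. No constraint qualification, second order condition on the problem, or convergence of the multipliers is needed. A companion theorem treats indefinite approximations under a second order condition which admits critical multipliers.

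**1. Introduction.** This paper concerns the rate of convergence of quasi-Newton methods for the problem

$$\text{(NLP)}\qquad \text{Minimize } f(x)\quad\text{subject to } g(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Let $l(x,\lambda)=f(x)+\lambda^Tg(x)$. The methods in question choose matrices $B_k$ and produce sequences satisfying

$$B_k\delta^k+l_x(x^k,\lambda^{k+1})=0,\tag{1.1}$$

$$g(x^k)+\nabla g(x^k)^T\delta^k=0,\qquad x^{k+1}=x^k+\delta^k.\tag{1.2}$$

These are the first order conditions for the subproblem of sequential quadratic programming (SQP).

For unconstrained problems with $\nabla^2f(x^*)$ nonsingular, Dennis and Moré [3] showed that convergence to a stationary point $x^*$ is Q-superlinear exactly when $(B_k-\nabla^2f(x^*))\delta^k=o(|\delta^k|)$. Boggs, Tolle and Wang [1, Theorem 3.1] found the corresponding necessary and sufficient condition for NLP,

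$$\frac{|P(x^k)(B_k-l_{xx}(x^*,\lambda^*))\delta^k|}{|\delta^k|}\to0,\tag{1.3}$$

in which $P(x)$ is the orthogonal projection onto the null space of $\nabla g(x)^T$. They take the $B_k$ to be bounded and uniformly positive definite on the null space of $\nabla g(x^*)^T$. They also assume that $\nabla g$ has full rank, that the second order sufficiency condition holds at $(x^*,\lambda^*)$, and that $\{x^k\}$ converges linearly.

The hypothesis of linear convergence was removed by Nocedal and Overton [9] and by Fontecilla, Steihaug and Tapia [6]. Stoer and Tapia [12] gave a short derivation, and Bonnans [2] treated inequality constraints.

The strongest result for NLP known to us is that of Fernández, Izmailov and Solodov [5]. It needs neither full rank nor definiteness of the $B_k$. Instead, $(x^k,\lambda^k)$ must converge to a stationary pair $(x^*,\lambda^*)$ whose multiplier is *noncritical*, meaning that the reduced Hessian of the Lagrangian is nonsingular. The characterization is then (1.3) with $P(x^*)$ in place of $P(x^k)$. Sarabi [11] extends this theory to piecewise linear-quadratic composite problems. Wu, Wang and Hu [13] have recently obtained characterizations for perturbed and stabilized SQP.

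The results in [5], [11] and [13] assume that the multipliers converge. They also rest on an error bound which estimates $|x-x^*|$ by the residual of the first order conditions. Such a bound fails at a nonisolated solution and is not generally available at a critical multiplier. This is a real restriction: when $\nabla g(x^*)$ is rank deficient the $\lambda^k$ need not converge, and Newton-type methods tend to be attracted to critical multipliers [7].

Our main result (Theorem 3.1) uses no error bound. We retain the above hypotheses of [1] on the $B_k$. Beyond these we assume only that $\{\lambda^k\}$ is bounded, that $\delta^k\to0$, and that $x^*$ is an accumulation point of $\{x^k\}$. We show that $\{x^k\}$ converges Q-superlinearly to $x^*$ if and only if

$$\frac{|P(x^*)(B_k-l_{xx}(x^*,\lambda^{k+1}))\delta^k|}{|\delta^k|}\to0.\tag{1.4}$$

The rank of $\nabla g$ is arbitrary, $x^*$ may be nonisolated, and the multipliers may oscillate among critical values. In the setting of [1], (1.4) is equivalent to (1.3).

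Without constraints this statement is elementary, because the $B_k^{-1}$ are bounded. With degenerate constraints the linear systems (1.1)–(1.2) do not have bounded inverses, and a different argument is needed. We show that (1.4) makes the Lagrangian increase along the iteration, up to small errors. An estimate for the near-critical values of cubic polynomials then limits how long the increase can continue before the step length is halved.

We next consider convergent iterates with bounded multipliers and arbitrary matrices satisfying $B_k\delta^k\to0$ (Theorem 3.2). Under a second order condition weaker than noncriticality, Q-superlinear convergence is equivalent to (1.4) together with a condition on the curvature of the constraints along the steps. This theorem contains the characterization quoted from [5]. It also shows that, if just one multiplier satisfies the second order sufficiency condition, then under (1.4) convergence is either Q-superlinear or no faster than linear with rate $1/2$. Finally, Theorem 3.3 shows that the second order condition of Theorem 3.2 cannot be replaced by a weaker condition on the first and second derivatives at $x^*$.

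**2. Notation and standing assumptions.** As in [1], $\nabla g(x)$ is an $n\times m$ matrix and $|\cdot|$ is the Euclidean norm. We consider infinite sequences satisfying (1.1)–(1.2) with $\delta^k\ne0$. Their existence is assumed, and the solutions of (1.1)–(1.2) need not be unique. The following assumptions are in force unless stated otherwise.

(A1) $\delta^k\to0$, $B_k\delta^k\to0$, and $x^*$ is an accumulation point of $\{x^k\}$.

(A2) $\{\lambda^k\}$ is bounded.

We write

$$e^k=x^k-x^*,\qquad A=\nabla g(x^*),\qquad H(\lambda)=l_{xx}(x^*,\lambda),\qquad H_k=H(\lambda^{k+1}).$$

Let $K$ be the null space of $A^T$, and let $P=P(x^*)$ be the projection onto $K$. Then $I-P=AA^+$, where $A^+$ is the pseudoinverse, and $|(I-P)u|\le|A^+||A^Tu|$ for all $u$. The next hypothesis is used only where it is stated.

(A3) $\{B_k\}$ is bounded, and there is a $\beta>0$ such that $v^TB_kv\ge\beta|v|^2$ for all $v\in K$ and all $k$.

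Under (A3), the requirement $B_k\delta^k\to0$ follows from $\delta^k\to0$.

Passing to the limit along a subsequence in (1.1)–(1.2) shows that $g(x^*)=0$ and that the multiplier set $\Lambda=\{\lambda:l_x(x^*,\lambda)=0\}$ is nonempty. Hence $\nabla f(x^*)$ is in the range of $A$, and

$$Pl_x(x^*,\lambda)=0\quad\text{for every }\lambda\in\mathbb R^m.\tag{2.1}$$

Let $g''[u,v]$ be the vector with components $u^T\nabla^2g_i(x^*)v$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the null space of $A$, so that $\Pi A^T=0$. Put

$$q(u,v)=\Pi g''[u,v],\qquad q(v)=q(v,v),\qquad Z(\lambda)=\{v\in K:PH(\lambda)v=0\}.$$

A multiplier $\lambda\in\Lambda$ is noncritical when $Z(\lambda)=\{0\}$. Theorem 3.2 uses the weaker condition

$$q(v)\ne0\quad\text{for every nonzero }v\in Z(\lambda).\tag{2.2}$$

Suppose that some $\mu\in\Lambda$ satisfies the second order sufficiency condition, that is, $H(\mu)$ is positive definite on $K$. Then (2.2) holds for *every* $\lambda\in\Lambda$. Indeed, $\Pi(\mu-\lambda)=\mu-\lambda$, so that $(\mu-\lambda)^Tq(v)=v^TH(\mu)v$ for $v\in Z(\lambda)$.

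Q-superlinear convergence to $x^*$ means that $|e^{k+1}|\le\varepsilon_k|e^k|$ for large $k$, with $\varepsilon_k\to0$. By the triangle inequality this is equivalent to

$$|e^{k+1}|/|\delta^k|\to0.\tag{2.3}$$

Since convergence of $\{x^k\}$ is not assumed at the outset, order symbols have a local meaning. Thus $a_k=o(b_k)$ means that for each $\varepsilon>0$ there are $k_0$ and $r>0$ such that $|a_k|\le\varepsilon b_k$ whenever $k\ge k_0$ and $|e^k|\le r$. The relation $a_k=O(b_k)$ means that this holds for some $\varepsilon>0$. Because $\delta^k\to0$, such estimates remain valid when the index is shifted by a fixed integer. If $x^k\to x^*$, the symbols have their usual meaning.

**3. Characterizations of superlinear convergence.** We begin with three standard expansions, which give the necessity of (1.4) as in [1] and [5].

LEMMA 1. *We have*

$$g(x^{k+1})=\tfrac12g''[\delta^k,\delta^k]+o(|\delta^k|^2),\tag{3.1}$$

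$$l_x(x^{k+1},\lambda^{k+1})=(H_k-B_k)\delta^k+o(|\delta^k|),\tag{3.2}$$

$$P(H_k-B_k)\delta^k=PH_ke^{k+1}+o(|e^{k+1}|+|\delta^k|).\tag{3.3}$$

*In particular, Q-superlinear convergence to $x^*$ implies (1.4).*

*Proof.* Expand $g$ and $l_x(\cdot,\lambda^{k+1})$ about $x^k$ and use (1.2) and (1.1). By (A2) and the continuity of the second derivatives, this gives (3.1) and (3.2). Expanding about $x^*$ instead and using (2.1), we obtain

$$Pl_x(x^{k+1},\lambda^{k+1})=PH_ke^{k+1}+o(|e^{k+1}|).$$

Comparison with (3.2) gives (3.3). The last assertion follows from (2.3), (3.3) and the boundedness of $\{H_k\}$. ∎

For the converse we correct the multipliers slightly and follow the values of the Lagrangian.

LEMMA 2. *Suppose (A3) and (1.4) hold. Define*

$$\zeta^{k+1}=\lambda^{k+1}-A^+(H_k-B_k)\delta^k,\qquad L_k=l(x^k,\zeta^k).$$

*Then $\{\zeta^k\}$ is bounded, and*

$$l_x(x^k,\zeta^k)=o(|\delta^{k-1}|),\qquad g(x^k)=O(|\delta^{k-1}|^2),\tag{3.4}$$

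$$|\delta^k|=O(|\delta^{k-1}|),\qquad L_{k+1}-L_k=O(|\delta^{k-1}|^2),\tag{3.5}$$

$$L_{k+1}-L_k\ge\tfrac12\beta|\delta^k|^2-o(|\delta^{k-1}|^2).\tag{3.6}$$

*Proof.* Boundedness follows from (A1)–(A3). Since $\nabla g(x^{k+1})A^+=I-P+o(1)$, (3.2) and (1.4) give

$$l_x(x^{k+1},\zeta^{k+1})=P(H_k-B_k)\delta^k+o(|\delta^k|)=o(|\delta^k|).$$

Together with (3.1), this proves (3.4).

Put $h_k=(\delta^k)^TH_k\delta^k$ and $\tau_k=|\delta^{k-1}|+|\delta^k|$. On the segment from $x^k$ to $x^{k+1}$ we have $l_{xx}(x,\zeta^{k+1})=H_k+o(1)$. Expansion about $x^{k+1}$ therefore yields

$$l_x(x^k,\zeta^{k+1})=-H_k\delta^k+o(|\delta^k|),\qquad l(x^k,\zeta^{k+1})=L_{k+1}+\tfrac12h_k+o(|\delta^k|^2).\tag{3.7}$$

By (1.2), (3.4) and (3.7),

$$\begin{aligned}l(x^k,\zeta^{k+1})-L_k&=(\zeta^{k+1}-\zeta^k)^Tg(x^k)\\&=(\delta^k)^T\{l_x(x^k,\zeta^k)-l_x(x^k,\zeta^{k+1})\}=h_k+o(\tau_k^2).\end{aligned}\tag{3.8}$$

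Combining (3.7) and (3.8), we obtain

$$L_{k+1}-L_k=\tfrac12h_k+o(\tau_k^2).\tag{3.9}$$

Next, $A^T\delta^k=-g(x^k)+(A-\nabla g(x^k))^T\delta^k=o(\tau_k)$, so $(I-P)\delta^k=o(\tau_k)$. From this, (1.4) and (A3),

$$\begin{aligned}h_k&=(P\delta^k)^TH_k\delta^k+o(\tau_k^2)=(P\delta^k)^TB_k\delta^k+o(\tau_k^2)\\&=(P\delta^k)^TB_kP\delta^k+o(\tau_k^2)\ge\beta|\delta^k|^2-o(\tau_k^2).\end{aligned}\tag{3.10}$$

By (3.4), $(\zeta^{k+1}-\zeta^k)^Tg(x^k)=O(|\delta^{k-1}|^2)$. Thus (3.8) and (3.10) give

$$\beta|\delta^k|^2\le O(|\delta^{k-1}|^2)+o(\tau_k^2).$$

It follows that $\tau_k=O(|\delta^{k-1}|)$. Now (3.5) and (3.6) follow from (3.9) and (3.10). ∎

If $\lambda^{k+1}-\lambda^k\to0$, then (3.8) and (3.10) already give $\delta^k=o(|\delta^{k-1}|)$. For multipliers which are merely bounded we need a Sard-type estimate. The idea of controlling near-critical values through Taylor polynomials and semialgebraic bounds is due to Yomdin [14]. The device of following a semialgebraic curve across the level sets is familiar from Kurdyka [8].

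We use three standard facts about semialgebraic sets [4, Chapters 3, 6 and 7].

(F1) The image of a semialgebraic set under a coordinate projection is semialgebraic, and the projection has a semialgebraic section over this image.

(F2) A semialgebraic function on an interval is, away from finitely many points, continuously differentiable with a derivative of locally constant sign (positive, negative or zero).

(F3) The numbers of connected components of the sets in a semialgebraic family are bounded.

LEMMA 3. *For each $s$ there is an integer $D$ with the following property. If $\psi$ is a real polynomial of degree at most three in $s$ variables and $\kappa>0$, then*

$$T=\{\psi(p):\ p\in[-1,1]^s,\ \psi(p)\ge1,\ |\nabla\psi(p)|\le\kappa\psi(p)\}$$

*is a union of at most $D$ points and intervals, on each of which $\log t$ varies by at most $2s\kappa$.*

*Proof.* Let $a$ be the vector of coefficients of $\psi$. The conditions

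$$p\in[-1,1]^s,\qquad t=\psi(p)\ge1,\qquad|\nabla\psi(p)|\le\kappa t$$

define a semialgebraic set of points $(a,\kappa,t,p)$. By (F1) there is a semialgebraic choice $p=p(a,\kappa,t)$ satisfying them whenever $t\in T$.

Call $t$ regular if it has an open neighborhood, contained in $T$, on which $p(a,\kappa,\cdot)$ is continuously differentiable and each $p_i'$ has constant sign. The regular points and the remaining points of $T$ form two semialgebraic families with parameter $(a,\kappa)$. By (F2), the remaining points are finite in number. By (F3), $T$ thus consists of at most $D$ points and open intervals of regular points, with $D$ independent of $(a,\kappa)$.

On one of these intervals, differentiation of $t=\psi(p(t))$ gives

$$1=\nabla\psi(p(t))^Tp'(t)\le\kappa t\sum_{i=1}^s|p_i'(t)|.$$

Each $p_i$ is monotone there and takes values in $[-1,1]$. Dividing by $t$ and integrating proves the lemma. ∎

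It is essential below that $D$ does not depend on the coefficients of $\psi$, for these will not be bounded.

LEMMA 4. *Suppose (A3) and (1.4) hold. Then $x^k\to x^*$ and $|e^k|=O(|\delta^k|)$.*

*Proof.* By Lemma 2 there is a $C\ge1$ such that, when $k$ is large and $x^k$ is near $x^*$,

$$|\zeta^k|\le C,\quad|\delta^k|\le C|\delta^{k-1}|,\quad|g(x^k)|\le C|\delta^{k-1}|^2,\quad L_{k+1}-L_k\le C|\delta^{k-1}|^2.\tag{3.11}$$

Put $s=n+m$, $\gamma=\max\{1,4/\beta\}$ and $\kappa=2C^2\gamma$. Take $D$ from Lemma 3, fix an integer $N$ with

$$\log\{1+\beta(N-1)/16\}>D(2s+1)\kappa,\tag{3.12}$$

and put $R=NC^N$. We claim that there are $k_0$ and $r>0$ such that

$$\min_{1\le j\le N}|\delta^{k+j}|\le\tfrac12|\delta^k|\qquad\text{whenever }k\ge k_0\text{ and }|e^k|\le r.\tag{3.13}$$

Suppose not. Then there is a sequence of indices $k\to\infty$ along which $x^k\to x^*$ and

$$d_j:=|\delta^{k+j}|/\sigma>\tfrac12\quad(0\le j\le N),\qquad\text{where }\sigma=|\delta^k|.$$

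We work along this sequence, with $N$ fixed. By (3.11), eventually $d_j\le C^j$, and so $|x^{k+j}-x^k|\le R\sigma$ for $j\le N$.

Let $\tilde l$ be the Lagrangian formed from the second order Taylor polynomials of $f$ and $g$ at $x^k$. Define

$$\varphi(u,w)=\sigma^{-2}\,\tilde l(x^k+R\sigma u,\ Cw),\qquad p_j=\left(\frac{x^{k+j}-x^k}{R\sigma},\ \frac{\zeta^{k+j}}C\right)\quad(1\le j\le N).$$

Then $\varphi$ is a polynomial of degree at most three, and $p_j\in[-1,1]^s$. The second derivatives of $f$ and $g$ vary by $o(1)$ on the ball of radius $R\sigma$ about $x^k$. Hence

$$\begin{aligned}\varphi(p_j)&=\sigma^{-2}L_{k+j}+o(1),\\ \varphi_u(p_j)&=R\sigma^{-1}l_x(x^{k+j},\zeta^{k+j})+o(1)=o(1),\\ \varphi_w(p_j)&=C\sigma^{-2}g(x^{k+j})+o(1),\end{aligned}$$

where the second line uses (3.4).

Set $\psi=1+\varphi-\varphi(p_1)$ and $t_j=\psi(p_j)$. Since every $d_j$ exceeds $1/2$, the terms $o(1)$ can be absorbed. Thus (3.6) and (3.11) give, for all sufficiently large $k$ in the sequence,

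$$\tfrac14\beta d_j^2\le t_{j+1}-t_j\le2Cd_{j-1}^2\quad(1\le j<N),\qquad|\nabla\psi(p_j)|\le2C^2d_{j-1}^2\quad(1\le j\le N).\tag{3.14}$$

Because $t_1=d_0=1$, the first inequality shows that the $t_j$ increase, that

$$t_N\ge1+\beta(N-1)/16,\tag{3.15}$$

and that $d_{j-1}^2\le\gamma t_j$ for $1\le j\le N$. The other inequalities in (3.14) then yield

$$t_{j+1}\le(1+\kappa)t_j,\qquad|\nabla\psi(p_j)|\le\kappa t_j.$$

By Lemma 3, the numbers $\log t_j$ lie in at most $D$ intervals of length $2s\kappa$. They start at zero, and consecutive ones differ by at most $\kappa$. Extending each interval to the right by $\kappa$ therefore covers $[0,\log t_N]$. Hence $\log t_N\le D(2s+1)\kappa$, contrary to (3.12) and (3.15). This proves (3.13).

By increasing $k_0$ and decreasing $r$, we may also assume that $|\delta^{k+j}|\le C^j|\delta^k|$ for $0\le j\le N$ whenever $k\ge k_0$ and $|e^k|\le r$. Consider an index with

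$$k\ge k_0,\qquad|e^k|+2R|\delta^k|\le r.\tag{3.16}$$

By (3.13) there is a $k'$ with $k<k'\le k+N$ such that

$$|\delta^{k'}|\le\tfrac12|\delta^k|,\qquad\sum_{i=k}^{k'-1}|\delta^i|\le R|\delta^k|.$$

These inequalities show that $k'$ also satisfies (3.16). By induction,

$$\sum_{i\ge k}|\delta^i|\le2R|\delta^k|.\tag{3.17}$$

By (A1), some index satisfies (3.16). Hence $\{x^k\}$ converges, necessarily to $x^*$. All large indices then satisfy (3.16), and (3.17) gives $|e^k|\le2R|\delta^k|$. ∎

These lemmas lead to the main result.

THEOREM 3.1. *Let $f$ and $g$ be twice continuously differentiable, and let (1.1)–(1.2) hold with nonzero steps. Suppose that $\{\lambda^k\}$ is bounded, that $\delta^k\to0$, and that $x^*$ is an accumulation point of $\{x^k\}$. Let the $B_k$ be bounded and uniformly positive definite on the null space of $\nabla g(x^*)^T$. Then $x^*$ is a stationary point of NLP, and $\{x^k\}$ converges to $x^*$ Q-superlinearly if and only if*

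$$\lim_{k\to\infty}\frac{|P(x^*)(B_k-l_{xx}(x^*,\lambda^{k+1}))\delta^k|}{|\delta^k|}=0.$$

*Proof.* Assumptions (A1)–(A3) hold. Stationarity was shown in § 2 and necessity in Lemma 1.

Suppose that (1.4) holds. By Lemma 4 and (3.5), $x^k\to x^*$ and $|e^k|=O(|\delta^{k-1}|)$. Since $l(x^*,\zeta^k)=f(x^*)$, the trapezoidal rule on the segment from $x^*$ to $x^k$ gives

$$L_k-f(x^*)=\tfrac12l_x(x^k,\zeta^k)^Te^k+\tfrac12l_x(x^*,\zeta^k)^Te^k+o(|e^k|^2).$$

The first term on the right is $o(|\delta^{k-1}|^2)$ by (3.4). In the second, (2.1) allows us to replace $e^k$ by $(I-P)e^k$. Moreover,

$$l_x(x^*,\zeta^k)=l_x(x^k,\zeta^k)+O(|e^k|)=O(|\delta^{k-1}|),$$

$$A^Te^k=g(x^k)+O(|e^k|^2)=O(|\delta^{k-1}|^2).$$

The second term is therefore $O(|\delta^{k-1}|^3)$, and so

$$L_k-f(x^*)=o(|\delta^{k-1}|^2).$$

Apply this at $k$ and at $k+1$. By (3.5) we obtain $L_{k+1}-L_k=o(|\delta^{k-1}|^2)$, and (3.6) gives $\delta^k=o(|\delta^{k-1}|)$. By Lemma 4, $e^k=o(|\delta^{k-1}|)$, which is (2.3). ∎

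If $\nabla g(x^*)$ has full column rank, $x^k\to x^*$, and the $B_k$ are bounded, then (1.1) implies $\lambda^k\to\lambda^*$, and $P(x^k)\to P$. Thus Theorem 3.1 contains [1, Theorem 3.1].

The sufficiency proof uses (1.4) only in the local sense of § 2. This has a consequence for updates satisfying the secant equation

$$B_{k+1}\delta^k=l_x(x^{k+1},\lambda^{k+1})-l_x(x^k,\lambda^{k+1}),$$

whose right side is $H_k\delta^k+o(|\delta^k|)$. Under the hypotheses of Theorem 3.1, such a method converges Q-superlinearly if and only if $|P(B_{k+1}-B_k)\delta^k|/|\delta^k|\to0$. In particular, $B_{k+1}-B_k\to0$ suffices. Whether a given update satisfies those hypotheses is a separate question, which we do not address.

The following examples show the scope of the theorem and the role of its hypotheses. In each of them $x^*=0$ and $P=I$.

*Example 1.* Let $f(x)=\frac12(x_1^2+ax_2^2)$, $g(x)=x_1x_2$ and $x^0=(1,0)^T$. With $\varepsilon_k=1/(k+1)$ and arbitrary $b_k\in[-1,1]$, take

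$$B_k=\begin{bmatrix}1+\varepsilon_k&b_k\\b_k&3\end{bmatrix};\qquad\text{here}\quad H(\lambda)=\begin{bmatrix}1&\lambda\\\lambda&a\end{bmatrix}.$$

Then $x^{k+1}=\varepsilon_kx^k/(1+\varepsilon_k)$ and $\lambda^{k+1}=b_k/(1+\varepsilon_k)$. Assumptions (A1)–(A3) and condition (1.4) all hold. For $a=1$ and $b_k=(-1)^k$, the multipliers accumulate at the two critical values $\pm1$. For $a=0$ and $b_k=0$, the limit is a nonisolated minimizer and even (2.2) fails.

*Example 2.* In the same problem with $a=1$, the sequences

$$x^k=2^{-k}(1,-1)^T,\qquad\lambda^k=1-2^{-k},\qquad B_k=H(\lambda^k)$$

satisfy (1.1), (1.2) and (1.4). Each $B_k$ is positive definite, yet convergence is only linear. Hence the uniformity in (A3) cannot be omitted.

*Example 3.* Let $n=m=1$, $f(x)=x^2$, $g(x)=x^3$ and $B_k=2$. Then $x^{k+1}=\frac23x^k$ and $\lambda^{k+1}=-4/(9x^k)$. Since $B_k=H_k$, the boundedness of the multipliers cannot be omitted, even under second order sufficiency.

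*Example 4.* Let $n=m=1$, $f(x)=g(x)=x^2/2$ and $B_k=1$. Then $x^{k+1}=x^k/2$ and $\lambda^{k+1}=-1/2$, and (A1)–(A3) hold. Here $P(x^k)=0$. Also $B_k=H(0)$, and the multiplier $0$ satisfies the second order sufficiency condition. Thus in (1.4) one can replace neither $P(x^*)$ by $P(x^k)$ nor $\lambda^{k+1}$ by an arbitrary fixed multiplier.

We now drop (A3). The rate $1/2$ in Example 2 is well known for Newton's method at singular roots [10] and near critical multipliers [7]. The next theorem includes a corresponding lower bound for every sequence which satisfies (1.4) but is not Q-superlinearly convergent.

THEOREM 3.2. *Let (1.1)–(1.2) hold with nonzero steps. Suppose that $x^k\to x^*$, that $B_k\delta^k\to0$, that $\{\lambda^k\}$ is bounded, and that (2.2) holds at every accumulation point of $\{\lambda^k\}$.*

(i) *Convergence is Q-superlinear if and only if (1.4) holds and $q(\delta^k)=o(|\delta^k|^2)$.*

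(ii) *If (1.4) holds, then either convergence is Q-superlinear or*

$$\liminf_{k\to\infty}|e^{k+1}|/|e^k|\ge\theta.$$

*Here $\theta>0$ depends only on the first and second derivatives of $f$ and $g$ at $x^*$ and on the set of accumulation points of $\{\lambda^k\}$. If all these points are noncritical, the second alternative does not occur.*

(iii) *Suppose that some $\mu\in\Lambda$ satisfies the second order sufficiency condition, so that (2.2) is automatic. Put $\|u\|^2=u^T(PH(\mu)P+I-P)u$. Then in the second alternative of (ii),*

$$\lim_{k\to\infty}\frac{\|e^{k+1}\|}{\|\delta^k\|}=1,\qquad\liminf_{k\to\infty}\frac{\|e^{k+1}\|}{\|e^k\|}\ge\frac12.$$

*Consequently, if $\liminf|e^k|^{1/k}<1/2$, then convergence is Q-superlinear if and only if (1.4) holds.*

*Proof.* By (1.1), $l_x(x^*,\lambda^k)\to0$. Hence the accumulation points of $\{\lambda^k\}$ form a compact subset $\Lambda_\infty$ of $\Lambda$. Expand $g(x^{k+1})$ about $x^*$ and compare with (3.1). Since $\Pi A^T=0$, we find

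$$A^Te^{k+1}=O(|e^{k+1}|^2+|\delta^k|^2),\tag{3.18}$$

$$q(e^{k+1})-q(\delta^k)=q(e^k,\,2e^{k+1}-e^k)=o(|e^{k+1}|^2+|\delta^k|^2).\tag{3.19}$$

The necessity in (i) follows from Lemma 1, (2.3) and (3.19).

For the rest of the proof, assume that (1.4) holds and that convergence is not Q-superlinear. Call an infinite set $J$ of indices *slow* if $|e^{k+1}|/|\delta^k|$ is bounded away from zero on $J$. By (2.3), slow sets exist. Along any slow set, (3.18) and (3.3) give

$$(I-P)e^{k+1}=o(|e^{k+1}|),\qquad PH_ke^{k+1}=o(|e^{k+1}|).\tag{3.20}$$

The accumulation points of $e^{k+1}/|e^{k+1}|$, $k\in J$, therefore lie in the compact set

$$V=\{v:\ |v|=1,\ v\in Z(\lambda)\text{ for some }\lambda\in\Lambda_\infty\}.$$

In particular $V$ is nonempty, which proves the last sentence of (ii).

By (2.2), $c=\min_{v\in V}|q(v)|$ is positive. Let $\Gamma$ be the maximum of $|q(u,v)|$ over unit vectors, and put $\theta=c/(2\Gamma)$. For $k$ in a slow set $J$,

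$$|q(e^{k+1})|\ge(c-o(1))|e^{k+1}|^2.\tag{3.21}$$

On the other hand, (3.19) at the index $k+1$ gives

$$|q(e^{k+1})|\le2\Gamma|e^{k+1}||e^{k+2}|+o(|e^{k+1}|^2+|e^{k+2}|^2).$$

It follows that

$$\liminf_{k\in J}\frac{|e^{k+2}|}{|e^{k+1}|}\ge\theta,\qquad\liminf_{k\in J}\frac{|e^{k+2}|}{|\delta^{k+1}|}\ge\frac\theta{1+\theta}.\tag{3.22}$$

Choose $\varepsilon\in(0,\theta/(1+\theta))$ so small that $J=\{k:|e^{k+1}|\ge\varepsilon|\delta^k|\}$ is infinite. By (3.22), $k+1\in J$ for every large $k\in J$. Hence $J$ contains all large indices, and (3.22) proves (ii). Furthermore, (3.19) and (3.21) give $\liminf|q(\delta^k)|/|\delta^k|^2\ge c\varepsilon^2$. This completes the proof of (i).

For (iii), put $w^k=2e^{k+1}-e^k$. By (ii), the vectors $e^k$, $\delta^k$ and $w^k$ are $O(|e^{k+1}|)$. The estimates (3.20) now hold along the whole sequence, so $(I-P)e^k$, $(I-P)w^k$ and $PH(\lambda^k)e^k$ are $o(|e^{k+1}|)$. Also $(I-\Pi)(\mu-\lambda^k)\to0$, because $A(\lambda^k-\mu)=l_x(x^*,\lambda^k)\to0$. Therefore

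$$\begin{aligned}\|e^{k+1}\|^2-\|\delta^k\|^2&=(w^k)^T(PH(\mu)P+I-P)e^k\\&=(w^k)^T(H(\mu)-H(\lambda^k))e^k+o(|e^{k+1}|^2)\\&=(\mu-\lambda^k)^Tq(e^k,w^k)+o(|e^{k+1}|^2).\end{aligned}$$

By (3.19) the last expression is $o(|e^{k+1}|^2)$, which proves the first limit. The second assertion follows from $\|e^k\|\le\|e^{k+1}\|+\|\delta^k\|$. It implies $\liminf|e^k|^{1/k}\ge1/2$, and the final statement follows. ∎

Example 2 shows that the constant $1/2$ is best possible. Our last result concerns (2.2). When that condition fails, a change in the third and higher order terms of $g$ produces sequences which meet both conditions in (i) but converge only linearly, at an arbitrarily small rate.

THEOREM 3.3. *Let $x^*$ be a stationary point of NLP with a multiplier $\lambda$ for which (2.2) fails, and let $0<\rho<1/2$. There is a polynomial map $\hat g$, agreeing with $g$ to second order at $x^*$, with the following property. For the problem with data $(f,\hat g)$, (1.1)–(1.2) are satisfied by sequences with $\lambda^k=\lambda$ and bounded symmetric $B_k$ such that (1.4) holds, $q(\delta^k)=o(|\delta^k|^2)$, and $|e^{k+1}|/|e^k|\to\rho$.*

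*Proof.* Take $x^*=0$ and a unit vector $v\in Z(\lambda)$ with $q(v)=0$. Then $g''[v,v]$ is in the range of $A^T$. Hence there is a $z\in K^\perp$ with

$$\rho^2A^Tz+(\rho-\tfrac12)g''[v,v]=0.$$

Put $x(t)=tv+t^2z$ and $g_0(x)=A^Tx+\frac12g''[x,x]$. By the choice of $z$,

$$\begin{aligned}g_0(x(t))+\nabla g_0(x(t))^T(x(\rho t)-x(t))&=A^Tx(\rho t)+g''[x(t),\,x(\rho t)-\tfrac12x(t)]\\&=c_3t^3+c_4t^4\end{aligned}$$

for some $c_3,c_4\in\mathbb R^m$. Define

$$\hat g(x)=g_0(x)+\sum_{j=3}^4\frac{(v^Tx)^j}{j(1-\rho)-1}\,c_j.$$

The denominators are positive. Since $v^Tx(t)=t$, the $j$th term contributes $-c_jt^j$ to the linearized constraint above. Thus $x^k=x(\rho^k)$ satisfies (1.2) for $\hat g$, and $|e^{k+1}|/|e^k|\to\rho$.

Let $r^k=-\nabla f(x^k)-\nabla\hat g(x^k)\lambda$. Then $r^k=O(\rho^k)$, while $|\delta^k|\ge(1-\rho)\rho^k$. The matrices

$$B_k=\frac{r^k(\delta^k)^T+\delta^k(r^k)^T}{|\delta^k|^2}-\frac{(r^k)^T\delta^k}{|\delta^k|^4}\,\delta^k(\delta^k)^T$$

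are therefore bounded and symmetric. They satisfy $B_k\delta^k=r^k$, which is (1.1). Because $PH(\lambda)v=0$, we have $PH(\lambda)e^{k+1}=O(\rho^{2k})$, and (3.3) gives (1.4). Finally, $q(v)=0$ gives $q(\delta^k)=O(\rho^{3k})$. ∎
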